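# Ranking Diversity Alone Solves Unconstrained Bilinear Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitive coevolutionary algorithms (CoEAs) tend to cycle on intransitive games. Hevia Fajardo and Lehre showed that selection for worst-case payoff is efficient on the game BILINEAR when it is supported by a rule favouring individuals that rank their opponents in an unusual way. We ask whether selection for payoff is needed at all.

For noise-free bilinear games on $\mathbb R^n\times\mathbb R^n$ that have a saddle point, it is not. From the diversity rule we build a CoEA with Gaussian populations that cannot tell winning from losing. Given an upper bound $r\le n$ on the rank of the payoff matrix, its error almost surely decreases geometrically, from any initialisation and with a guaranteed rate independent of the condition number. On normalised games, $O(rn\log(n/\varepsilon))$ evaluations give each player, with probability at least $9/10$, an ellipsoid that contains all optimal strategies of the unit ball and only strategies of error at most $\varepsilon$. For $\varepsilon\le(5n)^{-2}$, every comparison-based algorithm needs this order of comparisons for this task.

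**Keywords:** Runtime analysis · Competitive coevolution · Ranking diversity · Covariance adaptation.

## 1 Introduction

Competitive coevolutionary algorithms (CoEAs) evolve two populations, the predators and the prey, by letting them play against each other. Individuals that do well against the current opponents are selected. On intransitive games this can send both populations around the optimum without bringing them closer to it.

Hevia Fajardo and Lehre [10] proposed *ranking diversity* as a remedy. Their RankDivCoEA shows two prey to two predators. If the predators order the prey differently, a third predator is consulted and the one in the minority is selected. If they agree, the one with the better worst-case payoff is selected. With suitable parameters, this algorithm has polynomial expected runtime on $\mathrm{BILINEAR}_{\alpha,\beta}$. That game has only three rankings per player, and games with many rankings were left open.

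The algorithm thus has two rules, and it is tempting to think that the payoff rule optimises while the diversity rule keeps the evaluation reliable. We ask whether the diversity rule can do the optimisation itself. An algorithm without the payoff rule behaves identically on a game $g$ and on $-g$, so it does not know which player maximises. However, an optimal predator in a bilinear game is indifferent between all prey. It therefore lies on every boundary between predators that order two prey differently. A population that contracts while remaining divided on every such question should close in on it.

We prove this for noise-free, unconstrained bilinear games with a saddle point. From rank two onwards, these games have infinitely many rankings. Our algorithm, DivOnlyCoEA, is not RankDivCoEA itself. It represents each population by a Gaussian distribution, moves the mean by the minority rule, and removes variance in the direction that separates disagreeing individuals.

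In Section 4 we show that this update keeps the optimal strategies close to the population, measured on the population's own scale. In Section 5 we show that the prey cannot contract so quickly that the predators stop learning, or vice versa. This gives geometric convergence and, for normalised games of rank at most $r$, a bound of $O(rn\log(n/\varepsilon))$ evaluations for enclosing the optimal strategies with probability $9/10$ (Theorem 1). A matching lower bound for the enclosure task holds when $\varepsilon\le(5n)^{-2}$ (Theorem 2). Finally, Section 6 applies the update to a single population of strategy profiles. It then solves unconstrained quadratic games with any number of players, provided that each payoff is concave in the player's own strategy and an equilibrium exists (Theorem 3).

## 2 Related Work

**Search Without an Objective.** Novelty search [13] replaces the objective by a reward for unusual behaviour. In coevolution, Ficici and Pollack [6] rewarded tests for the distinctions that they make between learners, while the learners were still selected for performance. The nearest idea in gradient-based learning is descent on the squared norm of the players' gradients [3]. It is also unchanged when $g$ is replaced by $-g$, but it uses derivatives and its speed depends on the conditioning of the game.

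**Runtime Analysis of Coevolutionary Algorithms.** Lehre [14] gave the first runtime analysis of a competitive CoEA, on BILINEAR, whose payoff matrix has rank one. Further algorithms were analysed on this game and its variants in [9,10,11]. Later work treats the game DIAGONAL [15] and the benefit of diverse opponents in combinatorial games [4]. All these algorithms select for payoff.

In continuous spaces, Akimoto [1] proved geometric convergence of a saddle point method that can be implemented with evolution strategies. It assumes strong convexity and concavity, which excludes bilinear games. Maiti et al. [16] obtained a last-iterate rate of $\tilde O(T^{-1/4})$ for bilinear games in the different setting of compact strategy sets and uncoupled bandit feedback. One can also solve a bilinear game by reconstructing its coefficients through bisection, but this says nothing about coevolutionary dynamics. We know of no earlier convergence proof for a CoEA without selection for payoff. Nor do we know of a published bound for a CoEA on general bilinear games that is logarithmic in $1/\varepsilon$ and independent of the conditioning.

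**Covariance Adaptation.** Our algorithm borrows several ingredients. Adaptive Gaussian populations are standard in evolution strategies [8], as is mirrored sampling [5]. Arnold and Hansen [2] remove variance along estimated normals of constraint boundaries. The update has the algebraic form of a Kalman filter step [12] with covariance inflation, and its geometry recalls the ellipsoid method [7]. The lower bound uses the counting method of Teytaud and Gelly [17].

## 3 Preliminaries

Throughout, $n\ge2$, $\varepsilon\in(0,1)$ and $[n]:=\{1,\dots,n\}$. We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $\preceq$ for the semidefinite order. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\operatorname{sign}(0):=0$.

**Algorithmic Description.** A population is a distribution $\mathcal N(m,\Sigma)$ with $\Sigma$ positive definite. Its *ellipsoid* is
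$$E(m,\Sigma):=\{x: (x-m)^\top\Sigma^{-1}(x-m)\le1\}.$$
A *test* is a function $s:\mathbb R^n\to\{-1,0,1\}$, which records how an individual orders two given opponents. Algorithm 1 updates a population using one test. Algorithm 2 draws the tests for each population from the other population.

> **Algorithm 1:** $\mathrm{Update}(m,\Sigma,s)$
>
> **Require:** Sample size $\lambda\in\mathbb N$ and inflation rate $\gamma>0$.
>
> 1. For $i\in[\lambda]$, sample $x_{i1},x_{i2},x_{i3}\sim\mathcal N(m,\Sigma)$ independently and set $x_{i4}:=2m-x_{i3}$.
> 2. $v:=\frac1{4\lambda}\sum_i\big(s(x_{i1})-s(x_{i2})\big)(x_{i1}-x_{i2})$.
> 3. $\bar s:=\frac1{2\lambda}\sum_i\big(s(x_{i3})+s(x_{i4})\big)$.
> 4. $\eta:=1/(1+v^\top\Sigma^{-1}v)$.
> 5. Return $m':=m-\eta\bar s v$ and $\Sigma':=(1+\gamma)(\Sigma-\eta vv^\top)$.

> **Algorithm 2:** Diversity-Only CoEA (DivOnlyCoEA)
>
> **Require:** Payoff function $g$, predators $(m_x,\Sigma_x)$ and prey $(m_y,\Sigma_y)$.
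>
> In each generation:
>
> 1. Sample $\hat x_1,\hat x_2\sim\mathcal N(m_x,\Sigma_x)$ and $\hat y_1,\hat y_2\sim\mathcal N(m_y,\Sigma_y)$ independently.
> 2. Update the predators with the test $x\mapsto\operatorname{sign}(g(x,\hat y_1)-g(x,\hat y_2))$.
> 3. Update the prey with the test $y\mapsto\operatorname{sign}(g(\hat x_1,y)-g(\hat x_2,y))$.

The mean update comes from the minority rule of [10]. Suppose that three predators give answers $s_1,s_2,s_3\in\{-1,1\}$ with $s_1\ne s_2$. The one selected by that rule is
$$\tfrac12(x_1+x_2)-\tfrac14s_3(s_1-s_2)(x_1-x_2).$$
If $s_1=s_2$ and the payoff rule is replaced by a coin toss, the same formula gives the expected choice. Hence $-\bar sv$ is the displacement from the midpoint, averaged over all pairs and all third predators. The covariance update removes variance along $v$, as recombining disagreeing parents would, and then inflates the distribution slightly.

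Replacing $s$ by $-s$ changes the signs of both $v$ and $\bar s$, and leaves the output unchanged. In particular, Algorithm 2 has the same runs on $g$ and on $-g$. A generation costs $16\lambda$ evaluations and $8\lambda$ comparisons.

**Problem Definition.** A function $x^\top Ay+b^\top x+c^\top y$ on $\mathbb R^n\times\mathbb R^n$ with a saddle point $(x^*,y^*)$ equals, up to an additive constant,
$$g(x,y)=(x-x^*)^\top A(y-y^*).\tag{1}$$
We assume $A\neq0$. The formula for $\mathrm{BILINEAR}_{\alpha,\beta}$ is the case where $A$ is the all-ones matrix, $x^*=\beta\mathbf 1$ and $y^*=\alpha\mathbf 1$. The game is *normalised* if $\|A\|,|x^*|,|y^*|\le1$.

The *error* of a predator is
$$\operatorname{err}(x):=|A^\top(x-x^*)|,$$
which is its largest loss against a prey within distance one of $y^*$. The maximin-optimal predators are exactly those of error zero. They form an affine space of dimension $n-\operatorname{rank}A$. For prey, replace $(A,x^*)$ by $(A^\top,y^*)$.

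We ask the algorithm to locate all optimal strategies in the unit ball.

**Definition 1 (Enclosure).** *A set is an $\varepsilon$-enclosure if it contains every strategy of error zero and norm at most one, and all its elements have error at most $\varepsilon$.*

## 4 What Does a Disagreement Reveal?

The idea is visible on bit strings. Consider $\mathrm{BILINEAR}_{\alpha,\beta}$ with $\beta n$ an integer. The predators $0^n$ and $1^n$ disagree on the order of the prey $0^n$ and $1^n$. Create a predator halfway between them, let it replace the parent with which it agrees, and repeat. After $O(\log n)$ steps an offspring agrees with neither parent, and it is optimal.

This is ordinary bisection, and it relies on there being a single boundary with a known individual on each side. We now show that Algorithm 1 copes with boundaries of unknown and changing direction, even when the population starts far from them.

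Consider one call with $\lambda\ge n$ and a test $s(x)=\operatorname{sign}(\nu^\top(x-x^*))$, where $\nu\neq0$. Define
$$B:=\Sigma^{1/2},\quad w:=B^{-1}(m-x^*),\quad W:=|w|^2,\quad a:=\frac{B\nu}{|B\nu|},\quad\theta:=a^\top w,\quad h:=B^{-1}v.$$
Thus $W\le1$ means that $x^*$ lies in the ellipsoid. Since $s$ and $-s$ give the same update, we may assume $\theta\ge0$. A sample $m+Bu$, with $u\sim\mathcal N(0,I)$, answers $\operatorname{sign}(\theta+a^\top u)$. The mean answer is $\tau:=2\Phi(\theta)-1$, and two independent samples disagree with probability $D:=(1-\tau^2)/2$.

Primes denote values after the call. The Sherman–Morrison formula gives
$$\Sigma'=(1+\gamma)\,B(I+hh^\top)^{-1}B,\tag{2}$$
so $\Sigma'$ is positive definite.

**Lemma 1.** *The variables $h$ and $\bar s$ are independent. With $Q:=\tau(1-\tau)$,*
$$\mathbb E[\bar s]=\tau,\qquad\mathbb E[\bar s^2]=\tau^2+\frac Q\lambda,\qquad\mathbb E[h]=\varphi(\theta)a,\qquad\operatorname{Cov}(h)\preceq\frac{I}{2\lambda},$$
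$$\mathbb E|h|^2\le\varphi(\theta)^2+\frac1{2\lambda}+\frac D2\le1.$$

*Proof.* The two variables use disjoint samples. The average answer of $m+Bu$ and $m-Bu$ is almost surely $1$ if $|a^\top u|<\theta$, and $0$ otherwise. Hence $\lambda\bar s\sim\operatorname{Bin}(\lambda,\tau)$.

The vector $h$ is the average of $\lambda$ independent copies of $\xi:=(s_1-s_2)(u_1-u_2)/4$. Integration along $a$ gives $\mathbb E[\operatorname{sign}(\theta+a^\top u)u]=2\varphi(\theta)a$, so $\mathbb E[\xi]=\varphi(\theta)a$. For a unit vector $e$, almost surely
$$(e^\top\xi)^2=\mathbb 1[s_1\ne s_2]\,\big(e^\top(u_1-u_2)\big)^2/4.$$
This has expectation at most $1/2$. If $e\perp a$, the two factors are independent and the expectation is $D/2$. The bounds follow, using an orthonormal basis containing $a$ and the assumption $\lambda\ge n$. ∎

Shrinking a population tends to push $x^*$ out of its ellipsoid. The next lemma shows that the minority rule compensates for this, whichever opponents define the test. The mirrored samples make the additive term of order $\lambda^{-2}$, which we will need in Lemma 4.

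**Lemma 2.** $(1+\gamma)\,\mathbb E[W']\le(1+1/\lambda)W+6/\lambda^2$.

*Proof.* Let $P:=I+hh^\top$. Then $P^{-1}h=\eta h$, so $B^{-1}(m'-x^*)=w-\bar sP^{-1}h$. By (2),
$$(1+\gamma)W'=(w-\bar sP^{-1}h)^\top P(w-\bar sP^{-1}h)=W+(h^\top w)^2-2\bar s\,h^\top w+\eta\bar s^2|h|^2.$$
Write $\varphi=\varphi(\theta)$ and $G:=\tau\varphi\theta$. Since $\eta\le1$, Lemma 1 yields
$$(1+\gamma)\mathbb E[W']\le W+\varphi^2\theta^2+\frac W{2\lambda}-2G+\tau^2\varphi^2+\frac{\tau^2}{2\lambda}+\frac{\tau^2D}2+\frac Q\lambda.$$
We use the elementary bounds
$$2\varphi\theta\le\tau\le\sqrt{2/\pi}\,\theta,\qquad D\le2(1-\Phi(\theta))\le e^{-\theta^2/2}=\sqrt{2\pi}\,\varphi.$$
They imply
$$\varphi^2\theta^2\le G/2,\qquad\tau^2\varphi^2\le G/\pi,\qquad\tau^2D\le2G,\qquad\tau^2\le\theta^2\le W.$$
Moreover, $Q^2\le\tau^2(1-\tau^2)=2\tau^2D\le4G$. As $\frac12-2+\frac1\pi+1<-\frac16$, we obtain
$$(1+\gamma)\mathbb E[W']\le\Big(1+\frac1\lambda\Big)W+\frac Q\lambda-\frac{Q^2}{24}\le\Big(1+\frac1\lambda\Big)W+\frac6{\lambda^2}.\qquad∎$$

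We also need to bound the contraction from both sides.

**Lemma 3.** *With $\omega:=e^{-W}/(4\pi)$,*
$$\mathbb E[\Sigma']\preceq(1+\gamma)\,B(I-\omega aa^\top)B,\tag{3}$$
$$\mathbb E[\Sigma'^{-1}]\preceq\frac1{1+\gamma}\,B^{-1}\Big(\big(1+\tfrac1{2\lambda}\big)I+\tfrac1{2\pi}aa^\top\Big)B^{-1}.\tag{4}$$

*Proof.* For every vector $e$, the Cauchy–Schwarz inequality and Lemma 1 give
$$\mathbb E\frac{(e^\top h)^2}{1+|h|^2}\ge\frac{(\mathbb E[e^\top h])^2}{1+\mathbb E|h|^2}\ge\frac{\varphi(\theta)^2}2(e^\top a)^2\ge\omega(e^\top a)^2,$$
where the last step uses $\theta^2\le W$. This proves (3). For (4), invert (2) and use $\mathbb E[hh^\top]\preceq aa^\top/(2\pi)+I/(2\lambda)$. ∎

If $\nu=0$, the call only multiplies $\Sigma$ by $1+\gamma$. Lemmas 2 and 3 then hold with $a:=0$.

We now consider a sequence of calls. Define the *spread* of a population as $S:=\operatorname{tr}(A^\top\Sigma A)$. Every $x\in E(m,\Sigma)$ has $|B^{-1}(x-x^*)|\le1+\sqrt W$, and therefore
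$$\operatorname{err}(x)\le(1+\sqrt W)\sqrt S.\tag{5}$$
The following lemma reduces the analysis to finding a potential that bounds the spread and decreases while $x^*$ is in the ellipsoid.

**Lemma 4.** *Let $\gamma\le1/600$ and $\lambda\ge\max\{n,10/\gamma\}$. In step $t$, let the population $(m_t,\Sigma_t)$ be updated with a test $\operatorname{sign}((Az_t)^\top(x-x^*))$, where $z_t$ is chosen before the call. Let $\mathcal F_t$ be the history before step $t$, and let $E_t:=E(m_t,\Sigma_t)$. Suppose that an adapted process $V_t\ge S_t^{7/8}$, with $V_0$ deterministic, satisfies*
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t\exp\big(-\gamma+\tfrac1{40}\mathbb 1[W_t>1]\big).\tag{6}$$

*(a) If $|x^*|\le1$, $m_0=0$ and $\Sigma_0=I/\gamma$, then for each $t\ge(C/\gamma)\ln(n(1+V_0)/\varepsilon)$ the set $E_t$ is an $\varepsilon$-enclosure with probability at least $0.95$. Here $C$ is an absolute constant.*

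*(b) For every $x^*$ and every initial population, almost surely*
$$\limsup_{t\to\infty}\frac1t\ln\max_{x\in E_t}\operatorname{err}(x)\le-\frac\gamma4.$$

*Proof.* By Lemma 2 and the choice of $\lambda$,
$$\mathbb E[W_{t+1}\mid\mathcal F_t]\le\Big(1-\frac\gamma2\Big)W_t+\frac{\gamma^2}{16},\qquad\text{hence}\qquad\mathbb E[W_t]\le\Big(1-\frac\gamma2\Big)^tW_0+\frac\gamma8.\tag{7}$$
Let $N_t$ count the steps $j<t$ with $W_j>1$. By (6), $Z_t:=V_te^{\gamma t-N_t/40}$ is a non-negative supermartingale.

(a) Here $W_0\le\gamma$, so (7) gives $\mathbb E[W_t]\le9\gamma/8$ and $\mathbb E[N_t]\le2+\gamma t/8$.

Let $\Pi$ be the orthogonal projection onto $\ker A^\top$ and put $Y_t:=\operatorname{tr}(\Pi\Sigma_t^{-1})$. In each call, $B^{-1}a$ is a multiple of $Az_t$, so $\Pi B^{-1}a=0$. Then (4) gives $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1-\gamma/2)Y_t$, and thus $\mathbb E[Y_t]\le n\gamma e^{-\gamma t/2}$.

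For large enough $C$ we have $\gamma t\ge25$, and by Markov's inequality each of
$$W_t\le\tfrac14,\qquad N_t\le20\gamma t,\qquad Z_t\le100V_0,\qquad Y_t\le\tfrac1{16}$$
fails with probability at most $0.011$. Suppose that all four hold. Then $V_t\le100V_0e^{-\gamma t/2}$. By (5), every element of $E_t$ has error at most $\frac32V_t^{4/7}$, which is at most $\varepsilon$ for large enough $C$.

If $x$ has error zero and $|x|\le1$, then $x-x^*\in\ker A^\top$ and $|x-x^*|\le2$. Hence
$$|\Sigma_t^{-1/2}(x-m_t)|\le2\sqrt{Y_t}+\sqrt{W_t}\le1,$$
so $x\in E_t$.

(b) Put $H_t:=\sqrt{1+W_t}$. By (7) and concavity,
$$\mathbb E[H_{t+1}\mid\mathcal F_t]\le H_t+\frac{\gamma^2/16-\gamma W_t/2}{2H_t}\le H_t+\frac{\gamma^2}{32}-\frac\gamma6\mathbb 1[W_t>1].$$
The martingale differences $H_{t+1}-\mathbb E[H_{t+1}\mid\mathcal F_t]$ have uniformly bounded second moments by (7). By the strong law for martingales, their partial sums are almost surely $o(t)$. Therefore
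$$0\le H_t\le H_0+\gamma^2t/32-\gamma N_t/6+o(t),$$
and $\limsup N_t/t\le\gamma$. Since $Z_t$ is almost surely bounded, $\limsup t^{-1}\ln V_t\le-\gamma/2$. By (7) and the Borel–Cantelli lemma, $W_t\le t^2$ for all large $t$. The claim follows from (5) and $\sqrt{S_t}\le V_t^{4/7}$. ∎

## 5 Efficient Runtime on Bilinear Games

In Algorithm 2 the tests come from a population that is itself contracting. If the prey become nearly identical in some direction, they almost stop testing the predators in that direction. This is a form of the pathology known as loss of gradient [18]. It is therefore not enough to show that the payoffs between the populations become small. We must show that each population converges.

### 5.1 Neither Population Outruns the Other

Fix a game (1) of rank at most $r\le n$. We track three quantities:
$$S:=\operatorname{tr}(A^\top\Sigma_xA),\qquad J:=\operatorname{tr}(\Sigma_y^{-1}),\qquad X:=\operatorname{tr}(A^\top\Sigma_xA\Sigma_y).$$
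They measure the spread of the predators, the concentration of the prey, and the interaction between the two populations. The next lemma shows that a single number $\rho$ governs both the growth of $J$ and the decay of $S$.

**Lemma 5.** *Let $\lambda\ge\max\{n,1/\gamma\}$, and let $\omega$ be as in Lemma 3 for the predators. In every state of Algorithm 2 we have $S\le XJ$, and there is $\rho\in[0,1]$ such that, after one generation,*
$$\mathbb E[S']\le(1+\gamma)(1-\omega\rho)S,\qquad\mathbb E[J']\le\Big(1+\frac\rho{2\pi}\Big)J,\qquad\mathbb E[X']\le(1+\gamma)^2\Big(1-\frac\omega r\Big)X.$$

*Proof.* Let $B_x:=\Sigma_x^{1/2}$, $B_y:=\Sigma_y^{1/2}$ and $M:=B_xAB_y$. Take a singular value decomposition $M=\sum_{i=1}^n\mu_ip_iq_i^\top$ with $\mu_1\ge\dots\ge\mu_n\ge0$, so that $\mu_i=0$ for $i>r$. Put $c_i:=|B_y^{-1}q_i|^2>0$. Since $A^\top B_xp_i=\mu_iB_y^{-1}q_i$,
$$S=\sum_i\mu_i^2c_i,\qquad J=\sum_ic_i,\qquad X=\sum_i\mu_i^2.$$
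In particular, $S\le XJ$.

The predators' test has normal $A(\hat y_1-\hat y_2)$, and the prey's test has normal $A^\top(\hat x_1-\hat x_2)$. The corresponding unit vectors $a_x$ and $a_y$ of Section 4 are thus distributed as $M\zeta/|M\zeta|$ and $M^\top\zeta/|M^\top\zeta|$, where $\zeta\sim\mathcal N(0,I)$. In the singular bases, their mixed second moments vanish by symmetry. Hence
$$\mathbb E[a_xa_x^\top]=\sum_if_i\,p_ip_i^\top,\qquad\mathbb E[a_ya_y^\top]=\sum_if_i\,q_iq_i^\top,\qquad f_i:=\mathbb E\frac{\mu_i^2\zeta_i^2}{\sum_k\mu_k^2\zeta_k^2}.$$
The same weights occur for both players, and they sum to one.

The weights are also non-increasing. Indeed, for $i<j$ let $R:=\sum_{k\ne i,j}\mu_k^2\zeta_k^2$. Exchanging $\zeta_i$ and $\zeta_j$ and then comparing pointwise gives
$$f_j=\mathbb E\frac{\mu_j^2\zeta_i^2}{\mu_j^2\zeta_i^2+\mu_i^2\zeta_j^2+R}\le\mathbb E\frac{\mu_i^2\zeta_i^2}{\mu_i^2\zeta_i^2+\mu_j^2\zeta_j^2+R}=f_i.$$
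So Chebyshev's sum inequality applies. For all non-negative $d_1,\dots,d_n$,
$$\Big(\sum_id_i\Big)\Big(\sum_id_if_i\mu_i^2\Big)-\Big(\sum_id_if_i\Big)\Big(\sum_id_i\mu_i^2\Big)=\sum_{i<j}d_id_j(f_i-f_j)(\mu_i^2-\mu_j^2)\ge0.\tag{8}$$

Define $\rho:=\sum_if_ic_i/J$. Applying (4) to the prey and averaging over their test gives
$$\mathbb E[J']\le\frac{(1+\frac1{2\lambda})J+\frac1{2\pi}\sum_if_ic_i}{1+\gamma}\le\Big(1+\frac\rho{2\pi}\Big)J.$$
Applying (3) to the predators gives
$$\mathbb E[S']\le(1+\gamma)\Big(S-\omega\sum_if_i\mu_i^2c_i\Big),$$
and the sum is at least $\rho S$ by (8) with $d_i=c_i$.

Finally, $\Sigma_y'\preceq(1+\gamma)\Sigma_y$ always holds, so (3) also gives
$$\mathbb E[X']\le(1+\gamma)^2\Big(X-\omega\sum_if_i\mu_i^2\Big).$$
This sum is at least $X/r$ by (8) with $d_i=\mathbb 1[i\le r]$. ∎

### 5.2 Runtime Analysis

We can now state the main result. The algorithm needs an upper bound $r$ on the rank, and $r=n$ is always allowed. We have not optimised the constants.

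**Theorem 1.** *Consider Algorithm 2 with $\gamma=1/(600r)$ and $\lambda=\max\{n,6000r\}$ on a game (1) of rank at most $r\in[n]$.*

*(a) Let the game be normalised and let both populations start as $\mathcal N(0,I/\gamma)$. There is an absolute constant $C'$ such that, for each $t\ge C'r\ln(n/\varepsilon)$, with probability at least $9/10$ both ellipsoids in generation $t$ are $\varepsilon$-enclosures. Thus $O(rn\log(n/\varepsilon))$ evaluations suffice.*

*(b) For any initial populations, and without normalisation, let $\Delta_t$ be the largest error of a strategy in either ellipsoid in generation $t$. Almost surely,*
$$\limsup_{t\to\infty}\frac{\ln\Delta_t}t\le-\frac1{2400\,r}.$$

The idea is to give $S$ enough weight that its decay pays for any growth of $J$. The decay of $X$ then supplies the progress.

*Proof.* Define
$$V:=(S^6JX)^{1/8}.$$
Since $S\le XJ$, we have $V\ge S^{7/8}$. By Hölder's inequality and Lemma 5,
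$$\mathbb E[V']\le\mathbb E[S']^{6/8}\,\mathbb E[J']^{1/8}\,\mathbb E[X']^{1/8}\le V\exp\Big(\gamma+\frac\rho8\Big(\frac1{2\pi}-6\omega\Big)-\frac\omega{8r}\Big).$$
If the predators have $W\le1$, then $\omega\ge1/(4\pi e)>1/35$, and so $6\omega>1/(2\pi)$. The exponent is then at most $\gamma-1/(280r)\le-\gamma$. Otherwise it is at most $\gamma+1/(16\pi)\le-\gamma+1/40$.

This proves (6), so Lemma 4 applies to the predators. Exchanging the players and replacing $A$ by $A^\top$ shows that it also applies to the prey. Part (b) follows. In part (a), $S_0\le r/\gamma$, $J_0=n\gamma$ and $X_0\le r/\gamma^2$, so $\ln(1+V_0)=O(\log n)$. A union bound over the two players completes the proof. ∎

The distance from a strategy to the optimal set is at most its error divided by the smallest positive singular value of $A$. Hence the asymptotic rate in (b) also holds for this distance. Since the algorithm sees only rankings, the theorem is unchanged if $g$ is composed with any strictly monotone function, with errors still measured in (1).

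### 5.3 A Matching Lower Bound

One might expect to pay for not knowing who wins. For the enclosure task, the price is at most a constant factor. A *comparison* reveals $\operatorname{sign}(g(x,y)-g(x',y'))$ for any $x,y,x',y'$ chosen by the algorithm.

**Theorem 2.** *Let $r\in[n]$ and $\varepsilon\le(5n)^{-2}$. Suppose that a randomised algorithm accesses $g$ through at most $T$ comparisons. Suppose also that, on every normalised game of rank at most $r$, it outputs an $\varepsilon$-enclosure for the predators with probability at least $1/2$. Then*
$$T\ge\frac{rn}{12}\log_3\frac1\varepsilon-1.$$

*Proof.* Let $k:=\min\{r,\lfloor n/2\rfloor\}$, so that $k(n-k)\ge rn/6$. Consider all $k\times(n-k)$ matrices $L$ whose entries are multiples of $5\varepsilon$ in $[0,1/n]$. Each entry has at least $1/(5n\varepsilon)\ge\varepsilon^{-1/2}$ possible values, so there are at least $\varepsilon^{-rn/12}$ such matrices. Each has $\|L\|\le1/2$ and defines a normalised game of rank $k$ by
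$$x^*=y^*=0,\qquad A^\top=\frac12\begin{pmatrix}I_k&L\\0&0\end{pmatrix}.$$
Suppose that $L$ and $L'$ differ in column $j$. The predator $\frac12(-Le_j,e_j)$ has norm at most one and error zero for $L$. Its error for $L'$ is $|(L'-L)e_j|/4>\varepsilon$. So no set is an $\varepsilon$-enclosure for two of these games.

By averaging, some choice of the algorithm's randomness succeeds on at least half of the games. With this choice fixed, the algorithm has at most $3^T$ possible outputs. Hence $3^T\ge\frac12\varepsilon^{-rn/12}$. ∎

In this range $\log(n/\varepsilon)=O(\log(1/\varepsilon))$. The comparison complexity of finding an enclosure is therefore $\Theta(rn\log(1/\varepsilon))$, and DivOnlyCoEA attains it. We make no optimality claim for the easier task of finding a single strategy of small error.

## 6 Ranking Diversity Without a Zero-Sum Game

The update is not tied to two players or to opposed interests. In a *quadratic game*, a strategy profile is a vector $x\in\mathbb R^n$, and coordinate $j$ is controlled by a player $o(j)$. Each player $i$ maximises a polynomial $g_i(x)$ of degree at most two that is concave in that player's own coordinates.

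The Nash equilibria are the zeros of the affine map $F$ with $F_j:=\partial g_{o(j)}/\partial x_j$. If an equilibrium $x^*$ exists, we can write $F(x)=A^\top(x-x^*)$. Errors and enclosures are then defined as before, with $\operatorname{err}(x)=|F(x)|$. We do not assume that $A$ is symmetric, definite or invertible.

We now keep a single population of profiles. Each generation chooses $j\in[n]$ uniformly at random and calls Algorithm 1 with the test
$$s(x)=\operatorname{sign}\big(g_{o(j)}(x+e_j)-g_{o(j)}(x-e_j)\big).$$
Two profiles therefore disagree when they order two opposite mutations differently.

**Theorem 3.** *Run this algorithm with $\gamma=1/(600n)$ and $\lambda=6000n$ on a quadratic game with an equilibrium $x^*$.*

*(a) If $\|A\|,|x^*|\le1$ and the population starts as $\mathcal N(0,I/\gamma)$, then $O(n^2\log(n/\varepsilon))$ evaluations give an $\varepsilon$-enclosure with probability at least $0.95$.*

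*(b) From any initial population, the largest error $\Delta_t$ in the ellipsoid almost surely satisfies $\limsup_{t\to\infty} t^{-1}\ln\Delta_t\le-1/(2400n)$.*

*Proof.* Central differences are exact for quadratics, so $s(x)=\operatorname{sign}((Ae_j)^\top(x-x^*))$. Let $M:=BA$. Then $a=Me_j/|Me_j|$, with $a=0$ if $Me_j=0$. In both cases,
$$|A^\top Ba|\ge e_j^\top M^\top a=|Me_j|.$$
The average of $|Me_j|^2$ over $j$ is $S/n$, so (3) gives $\mathbb E[S']\le(1+\gamma)(1-\omega/n)S$.

For $V:=S^{7/8}$, Jensen's inequality yields $\mathbb E[V']\le V\exp(\frac78(\gamma-\omega/n))$. If $W\le1$, then $\omega/n>17\gamma$ and the exponent is below $-\gamma$. Otherwise it is at most $\gamma\le-\gamma+1/40$. Thus (6) holds and Lemma 4 applies. In part (a), $S_0\le n/\gamma$ and each generation costs $8\lambda$ evaluations. ∎

## 7 Conclusions

We have shown that ranking diversity, combined with covariance adaptation, solves noise-free unconstrained bilinear games with a saddle point without any selection for payoff. The minority rule keeps the optimal strategies within the population, and disagreements show in which directions the population can contract. The two populations stay in step because their tests are governed by the same weights. The guaranteed rate does not depend on the conditioning, and infinitely many rankings are no obstacle.

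Our proofs rely on Gaussian populations and on flat boundaries between rankings. They do not settle the behaviour of the original RankDivCoEA on pseudo-Boolean games of high rank. It also remains open whether diversity alone tolerates noisy rankings, and how it should be combined with selection when constraints make the optimal strategies no longer indifferent between all opponents.
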